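# Exact Minimax Relative Regret of Online LQR Control under a Riccati Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic regulator (LQR) control when the time-varying system and cost matrices are revealed only $W\ge1$ steps in advance. The cost matrices are positive definite, and the only other assumption is that the Riccati solution satisfies $P_t\preceq\kappa Q_t$. For every $\kappa$, $W$ and horizon $T$, we determine exactly the best ratio of dynamic regret to optimal cost that can be guaranteed over this class, with all dimensions allowed. It is given by a semidefinite program that depends only on $(\kappa,W,T)$. A linear policy that knows $\kappa$ and $T$, and solves one block tridiagonal system per step, comes arbitrarily close to this value. No randomized policy does better, even on a suitable known time-invariant plant. An explicit $2\times2$ matrix inequality decides whether the ratio stays bounded as $T\to\infty$. The critical preview is asymptotic to $\tau_*\kappa$, where $\tau_*\approx0.3003$. For $T>W\ge2\kappa$, the optimal ratio lies between $1/4$ and $3$ times $(1-1/\kappa)^{2W}$, and a rule that uses no prior bounds meets the upper estimate. The minimax value is unchanged under independent zero-mean disturbances, when regret is measured against the best causal controller that knows all the matrices.

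## 1 Introduction

A controller often has to act before its future objectives and operating conditions are known. The basic model of this situation is the LQR problem with sequentially revealed data. Consider the system
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_0=\bar x_0,\tag{1}$$
with $x_t,w_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$, and the cost
$$J_T=\sum_{t=1}^{T}\big(u_{t-1}^{\mathsf T}R_{t-1}u_{t-1}+x_t^{\mathsf T}Q_tx_t\big),\qquad Q_t\succ0,\quad R_t\succ0.\tag{2}$$
We omit the cost of the initial state, which no policy can affect. The matrices are fixed in advance, but at time $t$ the decision maker knows only $T$, the states so far, and
$$\mathcal H_t=\{A_k,B_k,Q_k,R_k:\ k\le t+W\}.\tag{3}$$
A *policy* chooses $u_t$ from this information, possibly at random.

Let $P_t$ solve the Riccati recursion of the whole problem, with $P_T=Q_T$. Without disturbances, the optimal cost remaining after time $t$ from state $x$ is $V_t(x)=x^{\mathsf T}(P_t-Q_t)x$. The dynamic regret is
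$$\mathrm{Regret}_T=J_T-J_T^*,\qquad J_T^*=V_0(\bar x_0).\tag{4}$$
We ask how small $\mathrm{Regret}_T/J_T^*$ can be made, and how much preview keeps it bounded in $T$.

### 1.1 Related Works

For a known time-invariant plant with cost matrices between given bounds, Zhang, Li and Li [1] show that model predictive control (MPC) has regret decaying exponentially in $W$. Chen, Molloy, Summers and Shames [2] remove the bounds from the policy. They repeatedly predict the optimal trajectory and track it with a fixed gain, and they leave time-varying $A_t,B_t$ to future work. Lin et al. [3] obtain a competitive ratio $1+O(\lambda^W)$, with $\lambda<1$, for uniformly controllable time-varying systems and sufficiently large $W$. Li, Chen and Li [4] give an exponentially decaying lower bound for tracking problems. These results do not identify the optimal guarantee.

Optimal competitive ratios are known when all matrices are given in advance and only the disturbances are unknown [5, 6]. The optimal trajectory is then linear in the unknown data. In our problem it is not.

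We work under the following assumption.

**Assumption 1.** For some $\kappa>1$, $P_t\preceq\kappa Q_t$ for $1\le t\le T$. We write $\eta=\sqrt{1-1/\kappa}$.

In the setting of [1, 2], this holds with $\kappa=\lambda_{\max}(P_{\max})/\lambda_{\min}(Q_{\min})$, where $P_{\max}$ solves the algebraic Riccati equation for the largest costs. It requires neither controllability nor uniform bounds on the matrices.

Assumption 1 is the linear quadratic form of the *cost controllability* condition of nonlinear MPC [7, 8, 9]. Consider MPC without terminal conditions that applies $k$ inputs of each plan. With a constant controllability bound $\kappa$, the formula of Grüne, Pannek, Seehafer and Worthmann [8, Theorem 5.4] gives a guarantee when
$$\eta^{2k}+\eta^{2(W+1-k)}<1.\tag{5}$$
This needs $W\sim\kappa\ln\kappa$ for $k=1$, and $W\sim(2\ln2)\kappa$ for the best $k$. The resulting bound on relative regret is at least $\eta^{2(W+1)}$. These analyses concern particular MPC schemes, whereas we optimize over all policies.

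Several of our ingredients have precedents. Computing dimension-free worst cases from Gram matrices is the idea of performance estimation [10], recently applied to finite-horizon LQR in [11]. Our lower bound uses inputs of random sign, as in the uncertainty threshold principle [12]. Choosing replanning times from observed costs goes back at least to [13].

### 1.2 Contributions

Under Assumption 1, we obtain:

- the exact minimax relative regret for every $(\kappa,W,T)$ with $W\ge1$, and a linear policy that approaches it;
- a matching lower bound in which the plant is known and time invariant and only the $Q_t$ are hidden, so that hiding the dynamics adds nothing to the worst case;
- a necessary and sufficient condition for a guarantee that is uniform in $T$;
- the rate $\eta^{4W}$, up to absolute constants, for $T>W\ge2\kappa$, attained without knowing $\kappa$; and
- the same minimax value under stochastic disturbances.

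**Outline.** Section 2 states the problem. Section 3 presents the policy and the results. Section 4 evaluates them for short previews, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem Formulation

An *instance* consists of the dimensions $n,m$, the initial state, and the matrices in (1)–(2).

**Problem 1 (Minimax online LQR).** Given $\kappa>1$ and integers $W,T\ge1$, find the infimum of the numbers $c$ for which some policy satisfies $\mathbf E J_T\le cJ_T^*$ on every instance obeying Assumption 1, in the following cases:

- a) $w_t=0$ for all $t$.
- b) The $w_t$ are independent, with mean zero and finite covariances $\Sigma_t$, and are not previewed.

In case b), the comparator is the best causal controller that knows all the matrices. Its gains are the ones used in the analysis of [2]. Thus
$$J_T^*=V_0(\bar x_0)+\sum_{t=1}^T\operatorname{tr}(P_t\Sigma_{t-1}),\qquad \mathrm{ExpectedRegret}_T=\mathbf EJ_T-J_T^*.\tag{6}$$

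## 3 Approach and Regret Analysis

The policy predicts the costate over the preview window and revises this prediction at each step. If the matrices were random and the predictions were conditional expectations, successive revisions would be orthogonal. We enforce a weighted version of this orthogonality deterministically. The weights are computed offline and do not depend on the plant.

**Weights.** Put
$$o_t=\max(t-W,0),\qquad I_t=\{o_t,\dots,t\},\qquad e_j=\min(j+W,T).$$
Stage $t$ first becomes visible at time $o_t$, and $e_j$ is the last stage visible at time $j$. Call an array $(\phi_{t,j})$, indexed by $t\ge1$ and $0\le j\le t$, *admissible* if
$$\phi_{t,t}=0,\qquad \phi_{t,j}=\phi_{t,o_t}\quad\text{for }j<o_t.$$

For each $s=0,\dots,T$, take an admissible array $(\psi^s_{t,j})_{s<t\le T+1}$ of vectors in a Euclidean space. For $1\le t\le T$ and $i,j\in I_t$, define the $2\times2$ matrix $M_t^{ij}$ by
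$$\begin{aligned}(a,b)\,M_t^{ij}\,(a',b')^{\mathsf T}={}&(a-b)(a'-b')+\frac{bb'}{\kappa-1}\big\langle\psi^t_{t+1,i},\psi^t_{t+1,j}\big\rangle\\&-\sum_{s<t}\big\langle a\psi^s_{t,i}-b\psi^s_{t+1,i},\ a'\psi^s_{t,j}-b'\psi^s_{t+1,j}\big\rangle.\end{aligned}\tag{7}$$
We call $\psi$ a *certificate* if $M_t^{jj}\succ0$ for all $1\le t\le T$ and $j\in I_t$. Define $c_T=c_T(\kappa,W)$ by
$$\frac1{c_T}=\sup\big\{\|\psi^0_{1,0}\|^2:\ \psi\text{ is a certificate}\big\}.\tag{8}$$
The objective and constraints are affine in the Gram matrices of the arrays $\psi^s$. Hence (8) is a semidefinite program in $T+1$ matrices of order at most $(T+1)W$. Given $c>c_T$, fix a certificate with $\|\psi^0_{1,0}\|^2\ge1/c$.

**Prediction.** Let $S_t=B_{t-1}R_{t-1}^{-1}B_{t-1}^{\mathsf T}$. For $z=(a,b)$ and $z'=(a',b')$ in $\mathbb R^n\times\mathbb R^n$, set
$$[z,z']_t^{ij}=z^{\mathsf T}(M_t^{ij}\otimes Q_t^{-1})z'+(M_t^{ij})_{11}\,a^{\mathsf T}S_ta'.$$
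Let $Z_j$ be the space of sequences $z_t=(a_t,b_t)$, $j<t\le e_j$, such that $b_t=A_t^{\mathsf T}a_{t+1}$ for $t<e_j$, and $b_T=0$ if $e_j=T$.

The prediction at time $j$ is an element $(\lambda_{t|j},\nu_{t|j})_{j<t\le e_j}$ of $Z_j$. Predictions are taken to be zero for $t>e_j$ and for $j=-1$. The *revisions* are
$$z_{t,j}=(a_{t,j},b_{t,j})=(\lambda_{t|j}-\lambda_{t|j-1},\ \nu_{t|j}-\nu_{t|j-1}).$$
At time $j=0,\dots,T-1$, the prediction is chosen so that
$$\sum_{t=j+1}^{e_j}\ \sum_{i=o_t}^{j}[z_{t,i},z_t]_t^{i,j+1}=a_{j+1}^{\mathsf T}A_jx_j\qquad\text{for every }z=(a_t,b_t)_t\in Z_j.\tag{9}$$
This is a square block tridiagonal linear system with at most $(W+1)n$ unknowns. Its coefficients depend only on the certificate and $\mathcal H_j$.

**Prediction Tracking.** The policy applies
$$u_j=-R_j^{-1}B_j^{\mathsf T}\lambda_{j+1|j}.\tag{10}$$

### 3.1 Regret Analysis for the Disturbance-free Case

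**Theorem 1 (Main Result).** Let $\kappa>1$ and $W,T\ge1$. The value of Problem 1a) is $c_T(\kappa,W)$. More precisely:

1. For $c>c_T$, the policy (9)–(10) is well defined on every instance satisfying Assumption 1, is linear in $\bar x_0$, and satisfies
$$\mathrm{Regret}_T\le(c-1)J_T^*.$$
2. For $c<c_T$, there is a finite family of instances satisfying Assumption 1 such that every randomized policy has $\mathbf E\,\mathrm{Regret}_T>(c-1)J_T^*$ on one of them. These instances share a controllable time-invariant plant of dimension $(W+2)(T+1)$ and differ only in the matrices $Q_t$.

*Proof.* See Appendix A.

**Remark.** The value $c_T$ is a worst case over plants, and a particular plant may allow less regret. The hard instances in part 2 have ill-conditioned $Q_t$ and a dimension that grows with $T$. They do not conflict with the bounds of [1, 2], whose constants depend on the plant and the cost bounds.

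The next theorem says when the guarantee is uniform in the horizon. Put $\sigma_0=0$ and $\sigma_i=\eta+\dots+\eta^i$.

**Theorem 2 (Critical preview).** Let $\kappa>1$ and $W\ge1$. Then $\sup_Tc_T(\kappa,W)=\infty$ if and only if there is $h\ge1$ such that
$$\kappa y^2+(\kappa-1)h(h-1)\eta^{2W}z^2\ \ge\ \sum_{i=0}^{W-1}(y+\sigma_iz)^2+h(y+\sigma_Wz)^2\quad\text{for all }y,z\in\mathbb R.\tag{11}$$
In that case $c_T\ge T/\kappa$.

As $\kappa\to\infty$, the least $W$ with $\sup_Tc_T<\infty$ is $(\tau_*+o(1))\kappa$. Here $\tau_*$ is the largest $\tau$ for which some $\bar h\ge0$ satisfies
$$y^2+\bar h^2e^{-\tau}z^2\ \ge\ \int_0^\tau\big(y+\sigma(t)z\big)^2dt+\bar h\big(y+\sigma(\tau)z\big)^2\quad\text{for all }y,z\in\mathbb R,\tag{12}$$
with $\sigma(t)=2(1-e^{-t/2})$.

*Proof.* See Appendix B.

Numerically, $\tau_*\approx0.3003$. The optimal cost-to-go contracts by a factor $1-1/\kappa$ per step, so its guaranteed time constant is about $\kappa$. Roughly three tenths of this time constant is the preview that is needed.

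The policy (9)–(10) uses $\kappa$, whereas a central aim of [2] is to avoid prior bounds. For long previews, doing so costs only an absolute factor in regret. Consider the following *one-third rule*. At a replanning time $t$, minimize the terms of (2) indexed by $t+1,\dots,e_t$. If $e_t=T$, follow the plan to the end. Otherwise follow it for at least one step, until at least a third of its cost has been incurred, and then replan.

**Proposition 3.** If $T>W$, then $c_T-1\ge\eta^{4W}/4$. If $W\ge2\kappa$, the one-third rule satisfies $\mathrm{Regret}_T\le2.7\,\eta^{4W}J_T^*$ on every disturbance-free instance obeying Assumption 1, and hence $c_T-1\le2.7\,\eta^{4W}$.

*Proof.* See Appendix C.

### 3.2 Regret Analysis in the Presence of Disturbances

At time $s$, the disturbance $w_{s-1}$ can be recovered from the observed state. Start a new disturbance-free copy of (9)–(10) at that time, with initial state $w_{s-1}$ and horizon $T-s$. Apply the sum of the inputs of all copies, including the one started from $\bar x_0$.

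**Theorem 4.** The value of Problem 1b) is also $c_T(\kappa,W)$. For $c>c_T$, the summed policy satisfies $\mathrm{ExpectedRegret}_T\le(c-1)J_T^*$ under Assumption 1, without knowing the covariances. In particular, for $W\ge2\kappa$ it can be chosen so that
$$\mathrm{ExpectedRegret}_T\le3\eta^{4W}\Big(V_0(\bar x_0)+\sum_{t=1}^T\operatorname{tr}(P_t\Sigma_{t-1})\Big).$$

*Proof.* See Appendix D.

## 4 Numerical Examples

This section evaluates the formulas above. No simulations are involved.

### 4.1 One Step of Preview

For $W=1$, condition (11) reduces to $h>1$ and $\kappa-1\ge h+1/(h-1)$. A uniform guarantee therefore exists exactly when $\kappa<4$. In that range,
$$\sup_Tc_T(\kappa,1)=\frac1{1-(\sqrt\kappa-1)^2}.\tag{13}$$

For the upper bound, take $0<\zeta<\kappa^{-1/2}$ and the scalar weights
$$\psi^0_{t,t-1}=c^{-1/2}\zeta^{t-1},\qquad \psi^s_{t,t-1}=c^{-1/2}\sqrt{1-\zeta^2}\,\zeta^{t-1-s}\quad(s\ge1).$$
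They satisfy $\sum_{s<t}(\psi^s_{t,t-1})^2=1/c$. The matrix $M_t^{tt}$ is positive definite because $\zeta^2<1/\kappa$. By Cauchy–Schwarz, $M_t^{t-1,t-1}\succ0$ when
$$\frac1c+(\kappa-1)\frac{1-\zeta}{1+\zeta}<1.$$
Letting $\zeta\uparrow\kappa^{-1/2}$ gives the upper bound in (13). The matching lower bound is at the end of Appendix B.

In this limit, the policy takes a simple form. At every step before the last, it minimizes
$$u_t^{\mathsf T}R_tu_t+\frac{1}{2-\sqrt\kappa}\,x_{t+1}^{\mathsf T}Q_{t+1}x_{t+1}.$$

### 4.2 Longer Previews

The table lists the supremum of the values of $\kappa$ for which a guarantee uniform in $T$ is available. Entries are rounded.

| $W$ | MPC bound (5), $k=1$ | MPC bound (5), best $k$ | Exact limit, from (11) |
|---|---|---|---|
| 1 | 2 | 2 | 4 |
| 2 | 2.62 | 2.62 | 7.25 |
| 3 | 3.15 | 3.41 | 10.55 |
| large | $\sim W/\ln W$ | $\sim0.72\,W$ | $\sim3.33\,W$ |

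With $\sigma=\sigma(\tau)$, condition (12) for $\tau>0$ says that $\tau+\bar h<1$ and
$$(1-\tau-\bar h)\big(\bar h^2e^{-\tau}-\bar h\sigma^2-4\tau+4\sigma+\sigma^2\big)\ge(2\tau-2\sigma+\bar h\sigma)^2.$$
The largest feasible $\tau$ is approximately $0.3003$, with $\bar h\approx0.384$.

## 5 Conclusions and Future Work

Under the bound $P_t\preceq\kappa Q_t$, the best relative regret achievable with a finite preview is determined by one semidefinite program. Its feasible points give controllers, and its dual variables give worst-case instances. This yields the exact preview threshold and the optimal decay rate.

Two questions remain open. We do not know whether a policy that is not given $\kappa$ can attain $c_T$ itself, since Proposition 3 matches the optimal regret only up to a constant and only for $W\ge2\kappa$. We have also not determined the exact value for an individual plant.

## Appendix A. Proof of Theorem 1

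We first prove three lemmas for the upper bound and two for the lower bound.

Write $\|v\|_H^2=v^{\mathsf T}Hv$. For vectors $\mu_{s+1},\dots,\mu_T$, with $A_T^{\mathsf T}\mu_{T+1}$ read as zero, define
$$E_s(\mu)=\sum_{t=s+1}^T\Big(\|\mu_t-A_t^{\mathsf T}\mu_{t+1}\|^2_{Q_t^{-1}}+\|\mu_t\|_{S_t}^2\Big).$$
When the $\mu_t$ are matrices, squared norms are summed over their columns.

**Lemma 5.** For $0\le s<T$,
$$V_s(x)=\max_\mu\big\{2\mu_{s+1}^{\mathsf T}A_sx-E_s(\mu)\big\}.\tag{14}$$
Under Assumption 1, for $1\le s\le T$ and all vector- or matrix-valued $\mu$,
$$D_s(\mu):=E_s(\mu)-\frac1{\kappa-1}\|A_s^{\mathsf T}\mu_{s+1}\|_{Q_s^{-1}}^2\ge0.\tag{15}$$

*Proof.* Every disturbance-free trajectory satisfies the telescoping identity
$$\mu_{s+1}^{\mathsf T}A_sx_s=\sum_{t=s+1}^T\Big((\mu_t-A_t^{\mathsf T}\mu_{t+1})^{\mathsf T}x_t-\mu_t^{\mathsf T}B_{t-1}u_{t-1}\Big).\tag{16}$$
Completing squares shows that its cost after time $s$ is at least $2\mu_{s+1}^{\mathsf T}A_sx_s-E_s(\mu)$. Equality holds for the optimal trajectory and its costates $\mu_t=P_tx_t$. This proves (14).

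Assumption 1 says that $V_s(x)\le(\kappa-1)\|x\|_{Q_s}^2$. Insert $x=Q_s^{-1}A_s^{\mathsf T}\mu_{s+1}/(\kappa-1)$ in (14), column by column, to obtain (15). The case $s=T$ is trivial. ∎

**Lemma 6.** Certificates exist, $1\le c_T<\infty$, and $c_T$ is nondecreasing in $T$.

*Proof.* Let $\psi^s_{s+1,j}=k_s>0$ for $j\le s$, and let all other entries vanish. The constraints at time $t$ hold if
$$k_{t-1}^2a^2<(a-b)^2+k_t^2b^2/(\kappa-1)\qquad\text{for }(a,b)\ne0.$$
The right side is positive definite. We can therefore put $k_T=1$ and choose $k_{T-1},\dots,k_0$ successively small enough.

The $(1,1)$ entry of $M_1^{00}$ shows that every certificate has $\|\psi^0_{1,0}\|<1$. Finally, a certificate restricts to a certificate for any shorter horizon. ∎

**Lemma 7.** Under Assumption 1, equation (9) has a unique solution. Without disturbances, the resulting states satisfy
$$Q_tx_t=\lambda_{t|t-1}-\nu_{t|t-1}.\tag{17}$$

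*Proof.* The unknown prediction enters (9) only through the terms with $i=j$. It suffices to show that $\sum_t[z_t,z_t]_t^{j,j+1}>0$ for every nonzero $z\in Z_j$.

Put $\delta^s_t=\psi^s_{t,j}-\psi^s_{t,j+1}$. The terms $(a-b)(a'-b')$ of (7) cancel in the following combination:
$$\begin{aligned}&2[z_t,z_t]_t^{j,j+1}-[z_t,z_t]_t^{jj}-[z_t,z_t]_t^{j+1,j+1}\\&\quad=\sum_{s<t}\Big(\|a_t(\delta^s_t)^{\mathsf T}-b_t(\delta^s_{t+1})^{\mathsf T}\|^2_{Q_t^{-1}}+\|a_t(\delta^s_t)^{\mathsf T}\|^2_{S_t}\Big)-\frac{\|b_t(\delta^t_{t+1})^{\mathsf T}\|^2_{Q_t^{-1}}}{\kappa-1}.\end{aligned}$$
At $t=e_j$ we have $b_t(\delta^s_{t+1})^{\mathsf T}=0$. Indeed, either $t=T$ and $b_T=0$, or $o_{t+1}=j+1$ and $\delta^s_{t+1}=0$ by admissibility.

Sum over $j<t\le e_j$ and group the terms by the superscript $s$. For $s\le j$, all terms are nonnegative. For $j<s\le e_j$, they add up to $D_s(\mu)\ge0$, where $\mu_t=a_t(\delta^s_t)^{\mathsf T}$ for $t\le e_j$ and $\mu_t=0$ afterwards. Hence
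$$2\sum_t[z_t,z_t]_t^{j,j+1}\ge\sum_t\Big([z_t,z_t]_t^{jj}+[z_t,z_t]_t^{j+1,j+1}\Big)>0.$$

For (17), put $t=j+1$ and test (9) with a sequence whose only nonzero entry is $a_t$. Since $\psi^s_{t,t}=0$, this gives
$$Q_t^{-1}(\lambda_{t|j}-\nu_{t|j})+S_t\lambda_{t|j}=A_jx_j.$$
By (10), $S_t\lambda_{t|j}=-B_ju_j$, and (17) follows. ∎

The worst-case instances are scalar plants fed by delay lines. A *comb* has scalar states $y_{t,j}$ for $1\le t\le T$ and $j\in I_t$, scalar inputs $v_t$ and $g_{t,j}$, and dynamics
$$y_{1,0}=1,\qquad y_{t,t}=v_{t-1},\qquad y_{t+1,k}=\sum_{\substack{j\in I_t\\ \max(j,o_{t+1})=k}}\big(\alpha_{t,j}y_{t,j}+\beta_{t,j}g_{t,j}\big)\quad(o_{t+1}\le k\le t).$$
Its cost is $\sum_{t,j}(q_{t,j}y_{t,j}^2+g_{t,j}^2)$, where $q_{t,j}>0$. We call $y_{t,o_t}$ the *spine* and the other states *teeth*. Tooth $j$ is loaded by $v_{j-1}$ and joins the spine at time $j+W$.

A comb is *$\kappa$-bounded* if, from every state at every time $s\ge1$, the optimal remaining cost is at most $(\kappa-1)\sum_jq_{s,j}y_{s,j}^2$. The remaining cost counts inputs from time $s$ on and states from time $s+1$ on. Let $V^{\rm free}$ be the optimal total cost, and let $V^{\rm off}$ be the optimal total cost subject to $v\equiv0$.

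**Lemma 8.** For any $\kappa$-bounded comb, the conclusion of Theorem 1, part 2, holds for every $c<V^{\rm off}/V^{\rm free}$.

*Proof.* Take $m=W+2$ and the controllable shift register $x_t=(u_{t-1},\dots,u_{t-T-1})$. In $\bar x_0$, the first entry of the block $u_{-1}$ is one and all other entries vanish.

Fix signs $\xi_1,\dots,\xi_T\in\{\pm1\}$. Write $u_t=(\tilde v_t,(\tilde g_{t,j})_j)$, padded with unused entries if necessary. Drive the comb by
$$v_{j-1}=\xi_j\tilde v_{j-1},\qquad g_{t,j}=\xi_j\tilde g_{t,j}\quad(j>o_t),\qquad g_{t,o_t}=\tilde g_{t,o_t},$$
and take $y_{1,0}$ to be the first entry of $u_{-1}$. The comb state is then a linear function $y_t=C_tx_t$ of the register. For small $\delta>0$, set
$$Q_t=C_t^{\mathsf T}\operatorname{diag}(q_{t,j})_jC_t+\delta^tI,\qquad R_t=\operatorname{diag}(\delta^{t+1},1,\dots,1).$$

From any register state $x$ at time $s\ge1$, apply the comb's optimal inputs, which are linear in $x$. This gives
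$$V_s(x)\le(\kappa-1)\sum_jq_{s,j}(C_sx)_j^2+K\delta^{s+1}\|x\|^2,$$
where $K$ is independent of $s$, of the signs and of $\delta\le1$. Thus Assumption 1 holds once $K\delta\le\kappa-1$. Similarly, $J_T^*\le V^{\rm free}+O(\delta)$.

Each tooth state $y_{t,j}$ is $\xi_j$ times a linear function of $x_t$ that does not involve the signs. Its square is therefore independent of the signs. The spine involves only $\xi_1,\dots,\xi_{o_t}$, so the same is true of $Q_t$. Consequently, $\mathcal H_{j-1}$ depends only on $\xi_1,\dots,\xi_{j-1}$.

Now draw the signs independently and uniformly, and consider any policy with finite expected cost. The input $\tilde v_{j-1}$ is independent of $\xi_j$, so $\mathbf Ev_{j-1}=0$. The expected states and inputs therefore form a comb trajectory with $v\equiv0$. By Jensen's inequality, the expected cost is at least $V^{\rm off}$. For small $\delta$, some sign pattern then has $\mathbf EJ_T>cJ_T^*$. ∎

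For a symmetric $2\times2$ matrix $\Gamma$, write $\Gamma[p,p']=\Gamma_{11}p^2-2\Gamma_{12}pp'+\Gamma_{22}p'^2$.

**Lemma 9.** There are matrices $\Gamma_{t,j}\succeq0$, for $1\le t\le T$ and $j\in I_t$, with the following properties. Put
$$\mathcal E_s(\phi)=\sum_{t=s+1}^T\sum_{j\in I_t}\Gamma_{t,j}[\phi_{t,j},\phi_{t+1,j}].$$
Then, for every admissible scalar array $\phi$ and every $1\le s\le T$,
$$\sum_{t,j}\Gamma_{t,j}[1,1]\le\frac1{c_T},\qquad \phi_{1,0}^2\le\mathcal E_0(\phi),\qquad \sum_{j\in I_s}\Gamma_{s,j}[0,\phi_{s+1,j}]\le(\kappa-1)\mathcal E_s(\phi).\tag{18}$$

*Proof.* Let $\psi$ range over all admissible families, whether or not they are certificates. The points
$$\big((M_t^{jj})_{t,j},\ \|\psi^0_{1,0}\|^2-1/c_T\big)$$
form a convex set, because they are affine in the Gram matrices. By (8), this set misses the open cone in which all the matrices are positive definite and the last coordinate is positive. Separation gives $\Gamma_{t,j}\succeq0$ and $\theta\ge0$, not all zero, with
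$$\sum_{t,j}\operatorname{tr}(\Gamma_{t,j}M_t^{jj})+\theta\big(\|\psi^0_{1,0}\|^2-1/c_T\big)\le0\qquad\text{for all }\psi.$$
Since a certificate exists, $\theta>0$, and we normalize $\theta=1$.

Taking $\psi=0$ gives the first inequality in (18). For the others, take $\psi^s=L\phi$ for a single $s$, set the remaining arrays to zero, and let $L\to\infty$. ∎

**Proof of Theorem 1, part 1.** Lemma 7 shows that the policy is well defined. It is linear in $\bar x_0$ by induction on $j$.

Write $\lambda_t=\lambda_{t|t-1}$. For the analysis, also define
$$\nu_{t|t}=A_t^{\mathsf T}\lambda_{t+1},\qquad f_t=\nu_{t|t}-\nu_{t|t-1},\qquad z_{t,t}=(a_{t,t},b_{t,t})=(f_t,f_t),$$
with $\nu_{T|T}=f_T=0$. We evaluate
$$F=\sum_{t=1}^T\sum_{i,j\in I_t}[z_{t,i},z_{t,j}]_t^{ij}$$
in two ways.

*Grouping by revisions.* The sequence $(z_{t,j+1})_{j<t\le e_j}$ belongs to $Z_j$. By (9), the sum of its cross terms with all earlier revisions is $f_{j+1}^{\mathsf T}A_jx_j$. There are no such cross terms at $t>e_j$.

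Every diagonal term of $F$ is nonnegative. Moreover $[z_{t,t},z_{t,t}]_t^{tt}\ge\|f_t\|_{S_t}^2$, because $(M_t^{tt})_{11}=1$. Hence
$$F\ge\sum_{t=1}^T\Big(\|f_t\|^2_{S_t}+2f_t^{\mathsf T}A_{t-1}x_{t-1}\Big).\tag{19}$$

*Grouping by weights.* For $s<t\le T$, put $\Lambda^s_t=\sum_{j\in I_t}a_{t,j}(\psi^s_{t,j})^{\mathsf T}$. We claim that, for $s\le t$,
$$\sum_{j\in I_t}b_{t,j}(\psi^s_{t+1,j})^{\mathsf T}=A_t^{\mathsf T}\Lambda^s_{t+1}.\tag{20}$$
Both sides vanish for $t=T$. For $t<T$, let $o=o_{t+1}$. If $o<j\le t$, then $b_{t,j}=A_t^{\mathsf T}a_{t+1,j}$. The terms with $j\le o$ share the weight $\psi^s_{t+1,o}$, and their coefficients sum to $\nu_{t|o}=A_t^{\mathsf T}\lambda_{t+1|o}=A_t^{\mathsf T}a_{t+1,o}$. Since $\psi^s_{t+1,t+1}=0$, this proves (20).

By (17), $\sum_{j\in I_t}(a_{t,j}-b_{t,j})=Q_tx_t$. Also $\sum_{j\in I_t}a_{t,j}=\lambda_t+f_t$. Expanding (7) and using (20) gives
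$$F=\sum_{t=1}^T\Big(\|x_t\|_{Q_t}^2+\|\lambda_t+f_t\|_{S_t}^2\Big)-E_0(\Lambda^0)-\sum_{s=1}^TD_s(\Lambda^s).\tag{21}$$

*Comparison.* We have $\|\lambda_t\|_{S_t}^2=\|u_{t-1}\|^2_{R_{t-1}}$ and $A_{t-1}x_{t-1}-S_t\lambda_t=x_t$. Thus (15), (19) and (21) imply
$$J_T-E_0(\Lambda^0)\ge2\sum_tf_t^{\mathsf T}x_t.$$
Apply (16) with $s=0$ and $\mu=\lambda$. Since $\lambda_t-A_t^{\mathsf T}\lambda_{t+1}=Q_tx_t-f_t$, it gives $\sum_tf_t^{\mathsf T}x_t=J_T-\lambda_1^{\mathsf T}A_0\bar x_0$. Therefore
$$J_T\le2\lambda_1^{\mathsf T}A_0\bar x_0-E_0(\Lambda^0).$$

Let $d=\psi^0_{1,0}$ and $\mu_t=\Lambda^0_td$. Then $\mu_1=\|d\|^2\lambda_1$, and $E_0(\mu)\le\|d\|^2E_0(\Lambda^0)$ by Cauchy–Schwarz. By (14),
$$\|d\|^2J_T\le2\mu_1^{\mathsf T}A_0\bar x_0-E_0(\mu)\le J_T^*.$$
Since $\|d\|^2\ge1/c$, part 1 follows. ∎

**Proof of Theorem 1, part 2.** Take the matrices of Lemma 9 and add $\varepsilon>0$ to each $(1,1)$ entry. The last two inequalities in (18) persist, and the first holds with an error $O(\varepsilon)$. Completing the square, write
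$$\Gamma_{t,j}[p,p']=\frac{(p-\alpha_{t,j}p')^2}{q_{t,j}}+\beta_{t,j}^2p'^2,\qquad q_{t,j}>0.$$
These numbers define a comb. The last inequality in (18), with $s=T$, forces $\alpha_{T,j}=\beta_{T,j}=0$.

Apply Lagrange duality to this comb, as in (14). The states $y_{t,t}$ are unconstrained and carry no multiplier, so the multipliers form admissible arrays. The optimal remaining cost from state $y$ at time $s\ge1$ is
$$\max_\phi\Big\{\sum_{j\in I_s}\big(2\alpha_{s,j}y_j\phi_{s+1,j}-\beta_{s,j}^2\phi_{s+1,j}^2\big)-\mathcal E_s(\phi)\Big\}.$$
By (18), $(\kappa-1)\mathcal E_s(\phi)\ge\sum_j\alpha_{s,j}^2\phi_{s+1,j}^2/q_{s,j}$. The maximum is therefore at most $(\kappa-1)\sum_jq_{s,j}y_j^2$, and the comb is $\kappa$-bounded. In the same way,
$$V^{\rm free}=\max_\phi\{2\phi_{1,0}-\mathcal E_0(\phi)\}\le1.$$

If $v\equiv0$, summing all the state equations gives
$$1=\sum_{t,j}\big((1-\alpha_{t,j})y_{t,j}-\beta_{t,j}g_{t,j}\big).$$
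By Cauchy–Schwarz,
$$1\le V^{\rm off}\sum_{t,j}\Gamma_{t,j}[1,1]\le V^{\rm off}\big(1/c_T+O(\varepsilon)\big).$$
For $c<c_T$ and small $\varepsilon$, we obtain $V^{\rm off}/V^{\rm free}>c$. Lemma 8 completes the proof. ∎

## Appendix B. Proof of Theorem 2

Lemma 8 and part 1 of Theorem 1 show that every $\kappa$-bounded comb satisfies
$$c_T\ge V^{\rm off}/V^{\rm free}.\tag{22}$$

Give the node $(t,j)$ the *type* $W$ if $j=o_t$, and the type $t-j\in\{0,\dots,W-1\}$ otherwise. A node of type $k$ feeds a node of type $k^+=\min(k+1,W)$. Call a comb *stationary* if $\alpha\equiv1$, $\beta\equiv0$, and its weights $q_k$ depend only on the type, with $q_W=1$. Such a comb is an integrator with a delayed input.

**The value of a stationary comb.** Put $r_0=0$ and $r_i=q_{W-i}+\dots+q_{W-1}$. Describe a state by the values $y_0,\dots,y_W$ that the spine takes now and in the next $W$ steps. The tooth of type $W-i$ holds $y_i-y_{i-1}$, and it costs $r_i(y_i-y_{i-1})^2$ before it joins the spine.

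Each new input $v$ costs $r_Wv^2$ in total. From $y_W$ on, we therefore have a scalar LQR problem. Its Riccati iterates increase to the root $h>1$ of $h(h-1)=r_W$. As the horizon grows, the optimal cost, including the current state cost, increases to
$$\sum_{i<W}y_i^2+hy_W^2+\sum_{i=1}^Wr_i(y_i-y_{i-1})^2.$$
The current state cost is $y_0^2+\sum_i(r_i-r_{i-1})(y_i-y_{i-1})^2$. Put $p_i=(\kappa-1)r_i-\kappa r_{i-1}$. The comb is then $\kappa$-bounded for all horizons if and only if
$$\kappa y_0^2+\sum_{i=1}^Wp_i(y_i-y_{i-1})^2\ge\sum_{i<W}y_i^2+hy_W^2\qquad\text{for all }y_0,\dots,y_W.\tag{23}$$
Since $\kappa\eta^2=\kappa-1$, telescoping also gives
$$\sum_{i=1}^Wp_i\eta^{2i}=(\kappa-1)\eta^{2W}r_W.\tag{24}$$

**Condition (11) implies $c_T\ge T/\kappa$.** Let $h$ satisfy (11), and consider the simplex
$$\Delta=\Big\{p\ge0:\ \sum_ip_i\eta^{2i}=(\kappa-1)\eta^{2W}h(h-1)\Big\}.$$
For Euclidean vectors $y_0,\dots,y_W$, let $z=\max_i\|y_i-y_{i-1}\|/\eta^i$. Then $\|y_i\|\le\|y_0\|+\sigma_iz$. By (11), the vector version of (23) holds for the point $p\in\Delta$ supported on a maximizing index.

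The difference of the two sides of (23) is affine in $p$ and linear in the Gram matrix of the $y_i$. Apply the minimax theorem to $\Delta$ and the positive semidefinite matrices of trace one. It yields a single $p\in\Delta$ for which (23) always holds. Testing with a unit step at index $i$ shows that $p_i>0$.

Define $r_0=0$ and $r_i=(p_i+\kappa r_{i-1})/(\kappa-1)$. These numbers increase strictly, and $r_W=h(h-1)$ by (24). They define a $\kappa$-bounded stationary comb. It has $V^{\rm off}=T$, and taking $v_0=0$ shows that $V^{\rm free}\le\kappa$. Now use (22).

**Unboundedness implies (11).** Suppose that $c_T\to\infty$. For each $T$, let $\bar\Gamma_k$ be the sum of the matrices $\Gamma_{t,j}$ of Lemma 9 over the nodes of type $k$.

Let $(\varphi_{i,k})$, for $i\ge1$ and $0\le k\le W$, be finitely supported with $\varphi_{i,0}=0$. In the last inequality of (18), give a node of type $k$ at time $t>s$ the value $\varphi_{t-s,k}$. Summing over $s$, and adding nonnegative terms on the right, gives
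$$\sum_k\bar\Gamma_k[0,\varphi_{1,k^+}]\le(\kappa-1)\sum_{i\ge1}\sum_k\bar\Gamma_k[\varphi_{i,k},\varphi_{i+1,k^+}].$$
We also have $\sum_k\bar\Gamma_k[1,1]\le1/c_T$. The middle inequality of (18), applied to the indicator of the node $(1,0)$, gives $\sum_k\operatorname{tr}\bar\Gamma_k\ge1$.

Divide by the total trace and pass to a convergent subsequence. Each limit $\Gamma$ is positive semidefinite with $\Gamma[1,1]=0$, so it has the form $\Gamma[p,p']=m_k(p-p')^2$. The numbers $m_k\ge0$ are not all zero, and
$$\sum_km_k\varphi_{1,k^+}^2\le(\kappa-1)\sum_{i\ge1}\sum_km_k(\varphi_{i,k}-\varphi_{i+1,k^+})^2.\tag{25}$$

We claim that every $m_k$ is positive. For $k\ge1$, the indicator of $(1,k)$ gives $m_{k-1}\le(\kappa-1)m_k$. Thus $m_W>0$, and it suffices to exclude $m_0=0$. If $m_0=0$, take $\varphi_{i,k}=\chi(i+W-k)$ for $k\ge1$, where $\chi$ decreases linearly from $\chi(1)=1$ to zero over $L$ steps and then stays zero. The left side of (25) is at least $m_W$, while the right side is $(\kappa-1)m_W/L$. This is impossible for large $L$.

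Set $q_k=m_W/m_k$. By the duality used in part 2 of Theorem 1, (25) makes this stationary comb $\kappa$-bounded for every horizon. Hence (23) holds. Substituting $y_i=y+\sigma_iz$ and using (24) gives (11).

**Asymptotics.** In (11), put $h=\kappa\bar h$, replace $z$ by $z/\kappa$, and divide by $\kappa$. Taking $z=0$ shows that only $\bar h\in[0,1]$ matters. Let $\kappa\to\infty$ with $W/\kappa\to\tau$. Then $\eta^{2W}\to e^{-\tau}$, and $\sigma_i/\kappa-\sigma(i/\kappa)\to0$ uniformly for $i\le W$. The coefficients of (11) therefore converge to those of (12), uniformly in $\bar h$.

The set of feasible pairs $(\tau,\bar h)$ in (12), with $\tau\ge0$, is compact. It contains $(\tau,1/2)$ for small $\tau>0$. So $\tau_*$ exists and is positive, and any $\bar h$ feasible at $\tau_*$ is positive.

If $\tau>\tau_*$, compactness shows that (11) fails for all $h$ when $\kappa$ is large. If $0<\tau<\tau_*$, take an $\bar h$ that is feasible at $\tau_*$. It suffices to test (12) on $y,z\ge0$, and for nonzero such pairs, reducing $\tau$ makes the inequality strict. Thus (11) holds for large $\kappa$. By Theorem 1, $c_T$ is nonincreasing in $W$, and the claim follows. ∎

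**The lower bound in (13).** Let $W=1$, $\kappa<4$ and $h=\sqrt\kappa$. Take the comb with $\beta\equiv0$, spine weight $1$, spine gain $\alpha=\sqrt{h-1}$, tooth weight $r=h/(h-1)$ and tooth gain $1$.

Then $h=1+\alpha^2hr/(h+r)$, so the optimal remaining cost from spine value $y$ and tooth value $v$ is at most $h(\alpha y+v)^2$. Since $h(\alpha^2+1/r)=\kappa-1$, Cauchy–Schwarz shows that the comb is $\kappa$-bounded. It has $V^{\rm free}\le h$, and $V^{\rm off}\to1/(2-h)$ as $T\to\infty$. Since $h(2-h)=1-(\sqrt\kappa-1)^2$, (22) gives the bound. ∎

## Appendix C. Proof of Proposition 3

Put $\theta=\eta^{2W}$.

**Lower bound.** Take $n=2$, $\bar x_0=(1,1)^{\mathsf T}$, $B_0=(1,-1)^{\mathsf T}$ and $B_t=0$ for $t\ge1$. Let $R_t=\delta\in(0,1)$. For $t\le W$, let $A_t=I$ and $Q_t=\eta^{2t}I$. Let $A_t=0$ for $t>W$ and $Q_t=I$ for $t>W+1$. Choose $Q_{W+1}$ uniformly from
$$\kappa\eta^{2(W+1)}\operatorname{diag}(1,\delta),\qquad \kappa\eta^{2(W+1)}\operatorname{diag}(\delta,1).$$
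Then $P_t\preceq\kappa\eta^{2t}I$ for $1\le t\le W$, and $P_t=Q_t$ afterwards. So Assumption 1 holds.

As $\delta\to0$, the cost becomes $\kappa\eta^2$ times either $(1+u_0)^2+(1-\theta)(1-u_0)^2$ or its mirror image. The input $u_0$ is chosen before $Q_{W+1}$ is seen, so this expression has mean at least $2-\theta$. Its minimum is $4(1-\theta)/(2-\theta)$. By Theorem 1,
$$c_T\ge\frac{(2-\theta)^2}{4(1-\theta)}\ge1+\frac{\theta^2}4.$$

**Upper bound.** Consider any trajectory from state $x$ at time $t$. Write $V=V_t(x)$, and let $L_k$ be the sum of its next $k$ terms in (2). Assumption 1 gives
$$V\le L_k+V_{t+k}(x_{t+k})\le L_k+(\kappa-1)(L_k-L_{k-1}).$$
Equivalently, $V-L_k\le\eta^2(V-L_{k-1})$. Hence
$$L_k\ge(1-\eta^{2k})V.\tag{26}$$

Now take a plan of the one-third rule with $t+W<T$, and suppose that it is followed for $k$ steps. Since $(1-\theta)V\le L_W\le V$, we have $V\le3L_k/(1-\theta)$. If $k>1$, then $L_{k-1}<V/3$, so (26) gives $\eta^{2(k-1)}\ge2/3$. This also holds for $k=1$. Therefore
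$$\epsilon:=\eta^{2(W-k+1)}\le3\theta/2.$$

Consider two quadratic forms in $(x,u_t,\dots,u_{t+k-1})$. The first is $H=L_k+V_{t+k}(x_{t+k})$. The second, $\hat H$, replaces $V_{t+k}$ by the optimal cost of the next $W-k$ stages. Apply (26) from time $t+k$, and use $V_{t+k}(x')\le\eta^2\|x'\|^2_{P_{t+k}}$, which follows from Assumption 1. This gives $0\le H-\hat H\le\epsilon H$.

We use the standard argument behind the Kantorovich inequality. For fixed $x$, the plan $\hat z$ minimizes $\hat H$. Let $z^*$ minimize $H$, and put $d=\hat z-z^*$. In terms of the associated bilinear forms,
$$H(\hat z)=V+H(d),\qquad H(\hat z,d)=H(d),\qquad \hat H(\hat z,d)=0.$$
The form $(1-\epsilon/2)H-\hat H$ lies between $\pm\epsilon H/2$. Evaluating it at $(\hat z,d)$ gives
$$(1-\epsilon/2)H(d)\le\frac\epsilon2\sqrt{H(\hat z)H(d)},\qquad\text{and so}\qquad H(d)\le\frac{\epsilon^2V}{4(1-\epsilon)}.$$
For $W\ge2\kappa$ we have $\theta\le e^{-2}$. Consequently,
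$$L_k+V_{t+k}(x_{t+k})-V_t(x)=H(d)\le\frac{27\,\theta^2L_k}{16(1-3\theta/2)(1-\theta)}\le2.5\,\theta^2L_k.$$
The final plan is exactly optimal. Summing over plans gives $(1-2.5\,\theta^2)J_T\le J_T^*$, and therefore $\mathrm{Regret}_T\le2.7\,\theta^2J_T^*$. The bound on $c_T$ follows from Theorem 1. ∎

## Appendix D. Proof of Theorem 4

By Lemma 6, $c>c_{T-s}$ for $1\le s<T$. Theorem 1 therefore bounds the cost of the copy started at time $s$, including the cost of its initial state, by
$$\|w_{s-1}\|^2_{Q_s}+cV_s(w_{s-1})\le c\|w_{s-1}\|_{P_s}^2.$$
The same bound is immediate for $s=T$. The copy started from $\bar x_0$ costs at most $cV_0(\bar x_0)$.

The actual trajectory is the sum of the copies, and each copy is a deterministic linear function of its initial state. The disturbances are independent with mean zero, so all cross terms in the cost vanish in expectation. Summing and using (6) gives $\mathbf EJ_T\le cJ_T^*$. For $W\ge2\kappa$, Proposition 3 allows $c=1+3\eta^{4W}$.

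No $c<c_T$ is achievable, because zero covariances are allowed. The lower bound also holds for any prescribed covariances on the plant of Theorem 1, part 2. Indeed, averaging a policy's inputs over the disturbances produces a disturbance-free policy whose cost is no larger, by Jensen's inequality. Scaling up $\bar x_0$ then makes the trace terms in (6) negligible. ∎
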